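# On the existence of rationalizable strategies and nonempty maximal reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the iterated elimination of strictly dominated strategies, continued transfinitely, leaves something to play. We consider games with finitely many players, compact metric strategy sets and bounded Borel payoffs which are upper semicontinuous in each argument. We prove that rationalizable strategies exist if each player's best attainable payoff is lower semicontinuous in each opponent's mixed strategy. Every reduction by pure or mixed dominance is then nonempty. The theorem covers all bounded separately continuous games on compact metric spaces, although these need not have even approximate equilibria. For dominance by pure strategies, we obtain a unique and nonempty maximal reduction on arbitrary compact spaces, assuming upper semicontinuity in a player's own strategy and continuity in each opponent's strategy separately.

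*Keywords:* game theory, strict dominance, iterated elimination, rationalizability, maximal reduction, Baire category.

## 1. Introduction

Bernheim (1984) and Pearce (1984) proposed rationalizability as a description of what players may do when their rationality is commonly known. The concept demands much less than equilibrium, so one would expect it to exist under much weaker conditions. In an infinite game, however, the iterated removal of unreasonable strategies can remove everything.

Dufwenberg and Stegeman (2002) separated two questions about iterated strict dominance. They proved that a nonempty maximal reduction is unique if the strategy sets are compact and each payoff is upper semicontinuous in the player's own strategy. To prove that one exists, they assumed jointly continuous payoffs, and they asked what happens outside that class. Uniqueness has since been studied extensively. Chen, Long and Luo (2007) defined a transfinite procedure which is always order independent. Apt (2007) and Luo, Qian and Qu (2020) treated general elimination operators, and Crescenzi (2026) characterized when the two main procedures agree. Arieli (2010) and Zoble (2025) identified rationalizability with common belief in rationality in large classes of infinite games. These equivalence and uniqueness results allow the outcome to be empty.

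Less is known about nonemptiness. Under joint continuity the surviving sets are compact, and one takes their intersection. Weinstein and Yildiz (2017) obtained the corresponding result for interim correlated rationalizability. In discontinuous games one can appeal to the existence of an equilibrium, as in Dasgupta and Maskin (1986), Milgrom and Roberts (1990) or Reny (1999). Both arguments fail already for separately continuous payoffs. The surviving sets need not be closed, and Levy (2020), using a game of Simon and Tomkowicz (2018), showed that approximate equilibria need not exist. Finitely additive equilibria exist in all bounded games (Khan, Pedersen and Stinchcombe, 2026), including those in which no strategy survives. Patriche (2013) stated an existence theorem for mixed dominance in compact metric games whose payoffs are upper semicontinuous in each argument. Example 2 below shows that this statement needs a further hypothesis.

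In this paper, we supply such a hypothesis and prove that it gives rationalizable strategies. Our main result, Theorem 2, concerns games with finitely many players, compact metric strategy sets and bounded Borel payoffs which are upper semicontinuous in each argument. The further hypothesis is that each player's best attainable payoff is lower semicontinuous in each opponent's mixed strategy. The beliefs we obtain are countably additive and independent across opponents. The theorem applies to every bounded separately continuous game on compact metric spaces. As a consequence, ex ante rationalizable strategies exist in Bayesian games with compact metric action sets, bounded payoffs continuous in actions and countably generated information, however that information is correlated.

The proof uses no equilibrium. We choose a minimal closed set of belief hierarchies which contains a best reply to every belief over itself. We then show that rationality and common belief in rationality hold at a generic point of this set, in the sense of Baire category. The minimal set is an analogue, in the type space of Mertens and Zamir (1985), of the minimal prep sets of Voorneveld (2004). The use of category is inspired by the work of Namioka (1974) and Christensen (1982) on generic continuity.

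Section 2 gives the definitions and the classical results we use. Section 3 treats dominance by pure strategies, by a direct argument which needs no metric. Section 4 contains the main theorem, its consequences and examples which mark its limits. Section 5 concludes.

## 2. Preliminaries

### 2.1. Games, parings and reductions

A game is $G=(I,(G_i)_{i\in I},(u_i)_{i\in I})$, where $I=\{1,\dots,n\}$, $n\ge2$, each $G_i$ is a nonempty topological space and $u_i:\prod_jG_j\to\mathbb R$. We write $u_i(x,s)$ with $x\in G_i$ and $s\in G_{-i}=\prod_{j\ne i}G_j$. The game is *compact* if every $G_i$ is compact. It is *own-upper semicontinuous* if every $u_i(\cdot,s)$ is upper semicontinuous.

**Definition 1.** A *paring* is a family $H=(H_i)_{i\in I}$ with $H_i\subseteq G_i$. It is *nonempty* if every $H_i$ is nonempty. For $x,y\in G_i$, we write

i) $y\succ_Hx$ if $H_{-i}\neq\emptyset$ and $u_i(y,s)>u_i(x,s)$ for all $s\in H_{-i}$;

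ii) $y\succeq_Hx$ if $u_i(y,s)\ge u_i(x,s)$ for all $s\in H_{-i}$.

Inclusions and intersections of parings are taken player by player.

**Definition 2.** We write $A\to B$ if $B\subseteq A$ and, for every $i$ and $x\in A_i\setminus B_i$, some $y\in A_i$ satisfies $y\succ_Ax$. A *$(\to)$-reduction* of $G$ is the last term of a sequence $(A^\alpha)_{\alpha\le\lambda}$, indexed by ordinals, such that $A^0=G$, $A^\alpha\to A^{\alpha+1}$, and intersections are taken at limit ordinals. A reduction $M$ is *maximal* if $M\to B$ implies $B=M$.

Dufwenberg and Stegeman require $\lambda\le\omega$. We allow all ordinals, following Lipman (1994) and Chen, Long and Luo (2007); Example 1 shows that this is necessary. Maximal reductions then always exist, for reasons of cardinality. The issue is whether they are nonempty.

### 2.2. Measures and Baire category

For a compact metric space $Y$, let $\Delta(Y)$ be the set of Borel probability measures with the weak topology. It is compact and metrizable. If $g$ is bounded and upper semicontinuous, so is $\nu\mapsto\int g\,d\nu$, and if $g$ is bounded and Borel, so is this map. For $E\subseteq Y$, we denote by $\Delta(E)$ the set of measures which give mass one to a Borel subset of $E$.

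A set is *meager* if it is a countable union of nowhere dense sets. In a Polish space, a countable intersection of dense $G_\delta$ sets is a dense $G_\delta$, and a dense $G_\delta$ meets every nonmeager set. We use the following results. The first three, for Polish spaces $Y$ and $Z$, are contained in Kechris (1995, 8.38, 8.41 and 18.18). The fourth is a case of the minimax theorem of Fan (1953).

**(F1)** A real Borel function on $Y$ has a continuous restriction to some dense $G_\delta$.

**(F2)** If $E\subseteq Y\times Z$ is meager, then the section $E_y$ is meager for all $y$ outside a meager set.

**(F3)** If $E\subseteq Y\times Z$ is Borel and every $E_y$ is compact, then the projection of $E$ on $Y$ is Borel.

**(F4)** Let $S$ be a nonempty compact convex set and $D$ a nonempty convex set. If $F:S\times D\to\mathbb R$ is affine in each variable and upper semicontinuous in the first, then $\inf_D\max_SF=\max_S\inf_DF$.

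## 3. The Pure Strategies Case

The first two lemmas are versions of arguments of Dufwenberg and Stegeman (2002); see also Chen, Long and Luo (2007) and Crescenzi (2026).

**Definition 3.** Let $H$ be a nonempty paring. A strategy $z\in G_i$ is *$H$-admissible* if every $w\in G_i$ with $w\succeq_Hz$ also satisfies $z\succeq_Hw$. The paring $H$ is *undominated* if there are no $i$, $x\in H_i$ and $y\in G_i$ with $y\succ_Hx$.

**Lemma 1.** *Let $G$ be compact and own-upper semicontinuous, and let $H$ be a nonempty paring. For each $y\in G_i$ there is an $H$-admissible $z$ with $z\succeq_Hy$. If $z$ is $H$-admissible and $A\supseteq H$, no $w\in G_i$ satisfies $w\succ_Az$.*

*Proof.* The sets $\{z:z\succeq_Hw\}$ are closed in the compact space $G_i$. Hence every chain for $\succeq_H$ has an upper bound, and Zorn's lemma gives $z$. The second assertion holds because $w\succ_Az$ implies $w\succ_Hz$. ∎

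**Lemma 2.** *If a compact and own-upper semicontinuous game has a nonempty undominated paring, then it has a unique maximal $(\to)$-reduction, and this reduction is nonempty.*

*Proof.* By transfinite induction, a nonempty undominated paring is contained in every reduction. Thus every maximal reduction $M$ is nonempty.

Suppose that $y\succ_Mx$ with $x\in M_i$ and $y\in G_i$. Choose an $M$-admissible $z\succeq_My$. By Lemma 1, $z$ was never removed on the way to $M$. So $z\in M_i$ and $z\succ_Mx$, which contradicts maximality. Therefore every maximal reduction is undominated, and any two of them contain each other. ∎

**Theorem 1.** *Let $G$ be compact and own-upper semicontinuous. Suppose that, for all $j\ne i$, the function $u_i$ is continuous in the strategy of player $j$ when the other strategies are fixed. Then $G$ has a unique maximal $(\to)$-reduction, and it is nonempty.*

*Proof.* Put $D^0=G$ and
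$$D_i^{\alpha+1}=\{x\in D_i^\alpha:\text{ no }y\in G_i\text{ satisfies }y\succ_{D^\alpha}x\},$$
with intersections at limit ordinals. The sequence is eventually constant. We show that every $D^\alpha$ is nonempty. Its final value is then a nonempty undominated paring, and Lemma 2 applies.

If $D^\alpha$ is nonempty, Lemma 1 shows that $D^\alpha$-admissible strategies exist and belong to $D^{\alpha+1}$. This settles the successor step.

Let $\lambda$ be a limit ordinal such that $D^\alpha$ is nonempty for all $\alpha<\lambda$. By compactness, the sets $K_i=\bigcap_{\alpha<\lambda}\operatorname{cl}D_i^\alpha$ are nonempty. A separately continuous function which is nonnegative on a finite product of sets is nonnegative on the product of their closures, as one sees by closing one factor at a time. Consequently,
$$y\succeq_{D^\alpha}x\ \Longrightarrow\ y\succeq_Kx\qquad(\alpha<\lambda).\tag{1}$$

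For each $i$, choose a $K$-admissible $y_i\in G_i$. The closed sets
$$\{z\in\operatorname{cl}D_i^\alpha:z\succeq_Ky_i\},\qquad\alpha<\lambda,$$
decrease with $\alpha$. They are nonempty: by Lemma 1 and (1), any $D^\alpha$-admissible $z\succeq_{D^\alpha}y_i$ belongs to the set with index $\alpha$. Let $x_i$ be a common point. Then $x_i\in K_i$, and $x_i$ is $K$-admissible.

We claim that the profile $(x_i)_{i\in I}$ survives every stage $\alpha\le\lambda$. Suppose that it lies in $D^\alpha$, where $\alpha<\lambda$, and that $y\succ_{D^\alpha}x_i$. Then $y\succeq_Kx_i$ by (1). The inequality is strict at the point $x_{-i}\in K_{-i}\cap D^\alpha_{-i}$, which contradicts the $K$-admissibility of $x_i$. The claim follows by induction, so $D^\lambda$ is nonempty. ∎

Let $\mathbb N=\{1,2,\dots\}$, and let $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$ be its one-point compactification. In a symmetric two-player game, $u(x,s)$ denotes the payoff from playing $x$ against $s$.

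**Example 1.** Let $G_1=G_2=\overline{\mathbb N}\cup\{a,b\}$, with $a$ and $b$ isolated. Put $u(a,s)=1/2$ for all $s$, $u(b,s)=1/2$ for $s\in\overline{\mathbb N}$, and $u(k+1,k)=1$ for $k\in\mathbb N$. All other payoffs are $0$. The function $u$ is separately continuous.

The strategy $a$ eliminates $1$ and $\infty$, then $2,3,\dots$, and finally $b$. So the maximal reduction is $(\{a\},\{a\})$. On the other hand, after $t<\omega$ steps of any elimination, both players still have $a$, $b$ and all integers greater than $t$. Indeed, $a$ is a best reply to $a$, $k+1$ is a best reply to $k$, and no strategy earns more than $1/2$ against all large integers. Thus $b$ survives $\omega$ steps, and no sequence of length at most $\omega$ reaches a maximal reduction.

## 4. The Mixed Strategies Case

Throughout this section, each $G_i$ is a compact metric space and each $u_i$ is bounded and Borel.

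### 4.1. Beliefs, best replies and mixed dominance

For $x\in G_i$ and $\mu=(\mu_j)_{j\ne i}\in\prod_{j\ne i}\Delta(G_j)$, let
$$V_i(x,\mu)=\int u_i(x,s)\,d\Big(\bigotimes_{j\ne i}\mu_j\Big)(s),\qquad v_i(\mu)=\sup_{x\in G_i}V_i(x,\mu),$$
and let $BR_i(\mu)=\{x\in G_i:V_i(x,\mu)=v_i(\mu)\}$. The function $V_i$ is Borel, since $(x,\mu)\mapsto\delta_x\otimes\bigotimes_j\mu_j$ is continuous.

**Definition 4.** A nonempty paring $R$ is a *best reply set* if, for each $i$ and $x\in R_i$, there is $\mu\in\prod_{j\ne i}\Delta(R_j)$ with $x\in BR_i(\mu)$. A strategy is *rationalizable* if it belongs to a best reply set.

**Definition 5.** For $\sigma\in\Delta(G_i)$, we write $\sigma\succ_Ax$ if $A_{-i}\ne\emptyset$ and $\int u_i(y,s)\,d\sigma(y)>u_i(x,s)$ for all $s\in A_{-i}$. We write $A\mapsto B$ if $B\subseteq A$ and every $x\in A_i\setminus B_i$ satisfies $\sigma\succ_Ax$ for some $\sigma\in\Delta(A_i)$. Reductions and maximal reductions for $\mapsto$ are defined as in Definition 2.

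Our assumptions are the following.

**(U)** Each $u_i$ is upper semicontinuous in each argument when the others are fixed.

**(S)** Each $v_i$ is lower semicontinuous in each $\mu_j$ when the others are fixed.

Condition (U) is the continuity assumption of Patriche (2013, Theorem 11). By Fatou's lemma, it makes $V_i(\cdot,\mu)$ upper semicontinuous, so $BR_i(\mu)$ is nonempty and compact. Condition (S) is a coordinatewise form of weak payoff security for the mixed extension (Dasgupta and Maskin, 1986; Carmona, 2009).

**Remark 1.** Suppose that each $u_i$ is bounded, upper semicontinuous in the player's own strategy and continuous in each opponent's strategy separately. Then all the assumptions of this section hold. Borel measurability follows by adding one continuous variable at a time (Aliprantis and Border, 2006, Lemma 4.51). By Fubini's theorem and dominated convergence, $V_i(x,\cdot)$ is continuous in each $\mu_j$. Taking the supremum over $x$ gives (S).

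### 4.2. Best replies to generic beliefs

The graph of $BR_i$ need not be closed. We shall show that it is closed over a generic set of beliefs, and that generic beliefs suffice to approximate some best reply to every belief.

**Lemma 3.** *If $Y_0$ is a dense $G_\delta$ in a compact metric space $Y$, then $\Delta(Y_0)$ is a convex dense $G_\delta$ in $\Delta(Y)$.*

*Proof.* Convexity is clear, and the measures with finite support in $Y_0$ are dense. If $Y_0=\bigcap_mO_m$ with $O_m$ open, then $\Delta(Y_0)$ is the intersection of the open sets $\{\nu:\nu(O_m)>1-1/k\}$, $m,k\in\mathbb N$. ∎

**Lemma 4.** *Let $X,Y$ be nonempty compact metric spaces, and let $f:X\times Y\to\mathbb R$ be bounded, Borel and upper semicontinuous in $x$. There is a dense $G_\delta$ set $Y_0\subseteq Y$ such that the restriction of $f$ to $X\times Y_0$ is jointly upper semicontinuous and the restriction of $y\mapsto\max_xf(x,y)$ to $Y_0$ is continuous.*

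*Proof.* Let $B_0=X$, and let $B_1,B_2,\dots$ be the closures of the nonempty members of a countable base of $X$. Put $m_k(y)=\max_{x\in B_k}f(x,y)$. The set $\{m_k\ge c\}$ is the projection of a Borel set with compact sections, so $m_k$ is Borel by (F3). By (F1), all the $m_k$ have continuous restrictions to one dense $G_\delta$ set $Y_0$.

Let $(x_l,y_l)\to(x,y)$ in $X\times Y_0$. Whenever $x$ is interior to $B_k$,
$$\limsup_lf(x_l,y_l)\le\lim_lm_k(y_l)=m_k(y).$$
The infimum of $m_k(y)$ over these $k$ is $f(x,y)$, because $f(\cdot,y)$ is upper semicontinuous. ∎

The next lemma is the step at which mixed beliefs are essential.

**Lemma 5.** *In the setting of Lemma 4, suppose that $f$ is also upper semicontinuous in $y$. Put $h(\nu)=\max_x\int f(x,y)\,d\nu(y)$. If $h(\mu)<0$ and $O$ is a neighbourhood of $\mu$, then $\{\nu\in O:h(\nu)<0\}$ is nonmeager in $\Delta(Y)$.*

*Proof.* We may assume that $O$ is open and convex. Take $Y_0$ from Lemma 4. The restriction of $f$ to $X\times Y_0$ extends to a bounded upper semicontinuous function $\bar f$ on $X\times Y$, namely its upper envelope. The function $(x,\nu)\mapsto\int\bar f\,d(\delta_x\otimes\nu)$ is jointly upper semicontinuous. Its maximum over the compact set $X$ is therefore upper semicontinuous in $\nu$. This maximum equals $h$ on $\Delta(Y_0)$, so the restriction of $h$ to $\Delta(Y_0)$ is upper semicontinuous.

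Let $D=O\cap\Delta(Y_0)$. By Lemma 3, $D$ is convex and $\mu\in\operatorname{cl}D$. For $\sigma\in\Delta(X)$ and $\nu\in\Delta(Y)$, put $F(\sigma,\nu)=\int f\,d(\sigma\otimes\nu)$. By Fubini's theorem and Fatou's lemma, $F$ is affine and upper semicontinuous in each variable. Upper semicontinuity in $\nu$ gives
$$\inf_{\nu\in D}F(\sigma,\nu)\le F(\sigma,\mu)\le h(\mu)\qquad\text{for every }\sigma.$$
By (F4),
$$\inf_{\nu\in D}h(\nu)=\inf_{\nu\in D}\max_\sigma F(\sigma,\nu)=\max_\sigma\inf_{\nu\in D}F(\sigma,\nu)\le h(\mu)<0.$$
Thus $\{\nu\in D:h(\nu)<0\}$ is a nonempty relatively open subset of the dense $G_\delta$ set $\Delta(Y_0)$. Such a set is nonmeager. ∎

We apply these lemmas to beliefs over auxiliary spaces, which will later be sets of types. Fix a player $i$. For $j\ne i$, let $Y_j$ be a nonempty compact metric space and let $\theta_j:Y_j\to G_j$ be continuous. We write $\theta_j\nu_j$ for the image of $\nu_j\in\Delta(Y_j)$, and we set
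$$P=\prod_{j\ne i}\Delta(Y_j),\qquad\theta\nu=(\theta_j\nu_j)_{j\ne i},\qquad\beta_i(\nu)=BR_i(\theta\nu).$$

**Lemma 6.** *Assume (U) and (S).*

*a) There is a dense $G_\delta$ set $P^0\subseteq P$ such that $\{(x,\nu):\nu\in P^0,\ x\in\beta_i(\nu)\}$ is closed in $G_i\times P^0$.*

*b) If $\mu\in P$, $O$ is a neighbourhood of $\mu$, and $W$ is an open set containing $\beta_i(\mu)$, then $\{\nu\in O:\beta_i(\nu)\subseteq W\}$ is nonmeager in $P$.*

*Proof.* a) Apply Lemma 4 to $(x,\nu)\mapsto V_i(x,\theta\nu)$. We obtain a dense $G_\delta$ set $P^0$ such that $V_i(x,\theta\nu)-v_i(\theta\nu)$ is upper semicontinuous on $G_i\times P^0$. The set in question is the set where this function is nonnegative.

b) We may assume that $O=\prod_jO_j$ with each $O_j$ open, and that $B=G_i\setminus W$ is nonempty. Put $h_B(\nu)=\max_{x\in B}V_i(x,\theta\nu)$. The compact set $B$ contains no element of $\beta_i(\mu)$, so there is a number $c$ with $h_B(\mu)<c<v_i(\theta\mu)$. Let
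$$E=\{\nu\in O:h_B(\nu)<c<v_i(\theta\nu)\}.$$
Then $\mu\in E$, and $\beta_i(\nu)\subseteq W$ for all $\nu\in E$. It suffices to show that $E$ is nonmeager.

Fix $\nu\in E$ and $j\ne i$. By (S), the set $O_j'=\{\rho\in O_j:v_i(\theta(\rho,\nu_{-j}))>c\}$ is an open neighbourhood of $\nu_j$. On $B\times Y_j$, consider
$$f(x,y)=V_i\big(x,\theta(\delta_y,\nu_{-j})\big)-c.$$
This function is bounded and Borel. By (U) and Fatou's lemma, it is upper semicontinuous in each variable. Moreover, $\max_{x\in B}\int f(x,y)\,d\rho(y)=h_B(\rho,\nu_{-j})-c$. Lemma 5, applied at $\nu_j$ with the neighbourhood $O_j'$, yields
$$\{\rho\in\Delta(Y_j):(\rho,\nu_{-j})\in E\}\ \text{ is nonmeager, for every }\nu\in E\text{ and every }j.\tag{2}$$

Finally, any nonempty subset $E$ of a finite product of Polish spaces which has property (2) is nonmeager. We prove this by induction on the number of factors, the case of one factor being immediate. By (2), the section $E_\rho$ is nonempty for a nonmeager set of values $\rho$ of the first coordinate. Each such section inherits (2), so it is nonmeager by the induction hypothesis. By (F2), $E$ is nonmeager. ∎

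### 4.3. Minimal sets of types

We use the construction of Mertens and Zamir (1985) and Brandenburger and Dekel (1993), with independent beliefs. Put
$$T_i^0=G_i,\qquad T_i^{k+1}=G_i\times\prod_{j\ne i}\Delta(T_j^k).$$
Define $p_i^k:T_i^{k+1}\to T_i^k$ by $p_i^0(x,\nu)=x$ and $p_i^{k+1}(x,(\nu_j)_j)=(x,(p_j^k\nu_j)_j)$. The inverse limit $T_i$ is nonempty, compact and metrizable. By Kolmogorov's extension theorem, the inverse limit of the spaces $\Delta(T_j^k)$ is homeomorphic to $\Delta(T_j)$. We may therefore identify
$$T_i=G_i\times\prod_{j\ne i}\Delta(T_j).$$

A *type* $(x,\nu)\in T_i$ consists of a strategy and a belief about each opponent's type. Let $\theta_i:T_i\to G_i$ be the first projection, and let $\beta_i(\nu)=BR_i(\theta\nu)$ as before. The type $(x,\nu)$ is *rational* if $x\in\beta_i(\nu)$.

**Definition 6.** Let $C=(C_i)_{i\in I}$ be a family of nonempty closed sets $C_i\subseteq T_i$, and put $P_i(C)=\prod_{j\ne i}\Delta(C_j)$. The family is *prepared* if, for every $i$ and $\nu\in P_i(C)$, there is $x\in\beta_i(\nu)$ with $(x,\nu)\in C_i$.

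**Lemma 7.** *Under (U), there is a prepared family which is minimal for inclusion.*

*Proof.* The family $(T_i)_{i\in I}$ is prepared. Let $(C^\gamma)$ be a chain of prepared families and let $C$ be its intersection. Each $C_i$ is nonempty and compact. For $\nu\in P_i(C)$, the sets $\{x\in\beta_i(\nu):(x,\nu)\in C_i^\gamma\}$ form a chain of nonempty compact sets, so they have a common point. Hence $C$ is prepared, and Zorn's lemma applies. ∎

**Lemma 8.** *Assume (U) and (S). Let $C$ be a minimal prepared family and write $P_i=P_i(C)$. Then $C_i\subseteq G_i\times P_i$. Let $\pi_i:C_i\to P_i$ be the projection. There is a dense $G_\delta$ set $P_i^0\subseteq P_i$ such that, for every dense $G_\delta$ set $Q\subseteq P_i^0$, the set $\pi_i^{-1}(Q)$ is a dense $G_\delta$ in $C_i$ and consists of rational types.*

*Proof.* We use Lemma 6 with $Y_j=C_j$. For a dense $G_\delta$ set $Q\subseteq P_i$, put
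$$Z(Q)=\{(x,\nu)\in C_i:\nu\in Q,\ x\in\beta_i(\nu)\}.$$
We first prove that $Z(Q)$ is dense in $C_i$.

Let $\mu\in P_i$. Since $Q$ meets every nonmeager set, Lemma 6 b) gives a sequence $\nu^m\to\mu$ in $Q$ such that $\beta_i(\nu^m)$ lies in the $1/m$-neighbourhood of $\beta_i(\mu)$. Since $C$ is prepared, there are $x^m$ with $(x^m,\nu^m)\in Z(Q)$. A subsequence of $(x^m)$ converges to some $x$, which belongs to the compact set $\beta_i(\mu)$. Thus, for every $\mu\in P_i$, the set $\operatorname{cl}Z(Q)$ contains a type $(x,\mu)$ with $x\in\beta_i(\mu)$.

Replace $C_i$ by $\operatorname{cl}Z(Q)$ and keep the other sets. The set $P_i$ does not change, so the condition of Definition 6 holds for player $i$. It holds for each $j\ne i$ because $P_j$ can only shrink. The new family is prepared, and minimality gives $\operatorname{cl}Z(Q)=C_i$. In particular, $C_i\subseteq G_i\times P_i$.

Now take $P_i^0$ from Lemma 6 a). The set $Z(P_i^0)$ is both dense and closed in $\pi_i^{-1}(P_i^0)$, so the two sets are equal. For a dense $G_\delta$ set $Q\subseteq P_i^0$, it follows that $\pi_i^{-1}(Q)=Z(Q)$. This set is dense and consists of rational types. It is a $G_\delta$ because $\pi_i$ is continuous. ∎

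### 4.4. Existence of rationalizable strategies and nonempty maximal reductions

We can now prove the main result.

**Theorem 2.** *Let $G$ be a game with finitely many players, nonempty compact metric strategy sets and bounded Borel payoffs. If (U) and (S) hold, then $G$ has a best reply set. Thus every player has a rationalizable strategy.*

*Proof.* Let $C$ be a minimal prepared family, and keep the notation of Lemma 8. For all players simultaneously, define
$$E_i^0=\pi_i^{-1}(P_i^0),\qquad E_i^{k+1}=\pi_i^{-1}\Big(P_i^0\cap\prod_{j\ne i}\Delta(E_j^k)\Big).$$
By Lemmas 3 and 8 and induction on $k$, each $E_i^k$ is a dense $G_\delta$ in $C_i$ and consists of rational types. By Baire's theorem, $E_i=\bigcap_kE_i^k$ is a dense $G_\delta$ in $C_i$. In particular, it is nonempty.

Put $R_i=\theta_i(E_i)$. Let $x\in R_i$ and choose $\nu$ with $(x,\nu)\in E_i$. Then $x\in BR_i(\theta\nu)$. For each $j\ne i$ we have $\nu_j(E_j^k)=1$ for all $k$, and hence $\nu_j(E_j)=1$. By inner regularity, $\nu_j$ gives mass one to a $\sigma$-compact subset of $E_j$. The image of this set under $\theta_j$ is a $\sigma$-compact subset of $R_j$, so $\theta_j\nu_j\in\Delta(R_j)$. Therefore $R$ is a best reply set. ∎

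**Corollary 1.** *Under the hypotheses of Theorem 2, there is a nonempty paring which is contained in every $(\to)$-reduction and every $(\mapsto)$-reduction of $G$. In particular, all maximal reductions are nonempty. The maximal $(\to)$-reduction is unique.*

*Proof.* Let $R$ be a best reply set and let $A\supseteq R$. Take $x\in R_i$ and $\mu\in\prod_{j\ne i}\Delta(R_j)$ with $x\in BR_i(\mu)$. If $\sigma\succ_Ax$ for some $\sigma\in\Delta(G_i)$, the strict inequality holds on a Borel set of full measure for $\bigotimes_j\mu_j$. Integration gives $\int V_i(y,\mu)\,d\sigma(y)>V_i(x,\mu)$, which is impossible.

By transfinite induction, $R$ is contained in every reduction. Taking $A=R$ shows that $R$ is undominated, and Lemma 2 gives the last assertion. ∎

The proof shows that $R$ also survives when previously removed strategies may serve as dominators. By Remark 1, Theorem 2 and Corollary 1 apply to all bounded separately continuous games on compact metric spaces.

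Such games arise from incomplete information. Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space. Player $i$ has information $\mathcal F_i\subseteq\mathcal F$, a nonempty compact metric action set $X_i$ and a payoff $g_i:\Omega\times\prod_jX_j\to\mathbb R$. In the *ex ante game*, $G_i$ consists of the $\mathcal F_i$-measurable maps $\sigma_i:\Omega\to\Delta(X_i)$, identified when almost surely equal, and
$$u_i(\sigma)=\int_\Omega\int g_i(\omega,a)\,d\Big(\bigotimes_j\sigma_j(\omega)\Big)(a)\,d\mathbb P(\omega).$$

**Corollary 2.** *Suppose that each $\sigma$-algebra $\mathcal F_i$ is countably generated and each $g_i$ is bounded, measurable in $\omega$ and continuous in $a$. Then every player has a rationalizable strategy in the ex ante game.*

*Proof.* Regard $G_j$ as a subset of the dual of the separable space $L^1(\Omega,\mathcal F_j,\mathbb P;C(X_j))$. In the weak\* topology, which is the usual topology of behavioural strategies, $G_j$ is compact and metrizable (see Balder, 1988).

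Fix all strategies except $\sigma_j$. Integrating $g_i$ over the actions of the other players gives a bounded measurable map $\psi:\Omega\to C(X_j)$, and
$$u_i(\sigma)=\int\langle\psi,\sigma_j\rangle\,d\mathbb P=\int\big\langle\mathbb E[\psi\mid\mathcal F_j],\sigma_j\big\rangle\,d\mathbb P.$$
This expression is weak\* continuous in $\sigma_j$. So the payoffs are bounded and separately continuous, and Theorem 2 applies. ∎

Corollary 2 requires no absolute continuity of information. Without such a condition, even approximate ex ante equilibria can fail to exist (Simon and Tomkowicz, 2018). In contrast with interim correlated rationalizability, a player's whole strategy is here optimal against a single conjecture, under which the opponents choose their strategies independently.

### 4.5. The role of the assumptions

Condition (S) cannot be dropped, and neither can upper semicontinuity in the opponents' strategies.

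**Example 2.** Let $G_1=G_2=\overline{\mathbb N}$, with a symmetric payoff. For $s\in\mathbb N$, put
$$u(x,s)=\begin{cases}x/(x+1)&\text{if }x\le s+1,\\0&\text{otherwise.}\end{cases}$$
We complete the definition in two ways:

a) $u(x,\infty)=1+1/x$, where $1/\infty=0$;

b) $u(1,\infty)=1/2$, and $u(x,\infty)=0$ for $x\ne1$.

In both versions $u$ is continuous in $x$. In a) it is jointly upper semicontinuous, so (U) holds. In b) it is lower semicontinuous in $s$, so (S) holds. In both, the best reply to $s\in\mathbb N$ is $s+1$, the best reply to $\infty$ is $1$, and $1\succ_G\infty$.

Suppose that $M$ is a nonempty maximal reduction for $\to$ or for $\mapsto$. A best reply to a point of $M_{-i}$ is never removed, so it lies in $M_i$. If $\infty\in M_1$, then $1\in M_2$. It follows that $\infty\notin M_2$ and $2\in M_1$. But then $2\succ_M\infty$ for player 1, which contradicts maximality. By symmetry, $M_1$ and $M_2$ are subsets of $\mathbb N$.

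Let $k=\min M_1$ and $l=\min M_2$, with $k\le l$, say. Then $l+1\in M_1$ and $l+1\succ_Mk$, again a contradiction. Hence neither version has a nonempty maximal reduction.

Version a) satisfies the hypotheses of Theorem 11 of Patriche (2013). That theorem also assumes that every mixed strategy which charges removed strategies is dominated. This holds in a countable game, where each removed atom can be replaced by a dominator. The existence assertion of that theorem therefore fails as stated.

The last example shows that Theorem 2 cannot be strengthened by requiring a common prior, or by requiring point beliefs. It adapts the fixed-point-free map of Kakutani (1943).

**Example 3.** Let
$$G_1=G_2=\{(p,r)\in\ell^2\times[0,1]:p\ge0,\ \|p\|^2\le r\},$$
which is compact and metrizable in the weak topology. Put $L(p,r)=(1-r,p_1,p_2,\dots)$. This vector is nonnegative, and $\|L(p,r)\|^2\le(1-r)^2+r\le1$. When the players choose $(p,r)$ and $(q,t)$, their payoffs are
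$$u_1=2\langle p,q\rangle-r,\qquad u_2=2\langle q,L(p,r)\rangle-t.$$
These functions are bounded and separately continuous, so the game has rationalizable strategies.

For $z\ge0$ with $\|z\|\le1$, we have
$$2\langle p,z\rangle-r=\|z\|^2-\|p-z\|^2-(r-\|p\|^2),$$
and the unique maximizer is $(z,\|z\|^2)$.

Suppose that there is a correlated equilibrium, that is, a Borel probability measure on $G_1\times G_2$ from which no Borel deviation is profitable. Then, almost surely,
$$p=\mathbb E[q\mid p,r],\qquad r=\|p\|^2,\qquad q=\mathbb E[L(p,r)\mid q,t].$$
Hence $\mathbb Ep=(1-\mathbb Er,\mathbb Ep_1,\mathbb Ep_2,\dots)$, so every coordinate of $\mathbb Ep$ equals $1-\mathbb Er$. Since $\mathbb Ep\in\ell^2$, we obtain $\mathbb Ep=0$ and $\mathbb Er=1$. But $p\ge0$ then forces $p=0$ and $r=0$ almost surely, a contradiction.

Suppose next that there is a best reply set supported by point beliefs. Following the beliefs backwards gives strategies $(p^k,r^k)$, $k\ge0$, with $r^k=\|p^k\|^2$ and $p^k=L(p^{k+1},r^{k+1})$. Thus $p^k$ is obtained from $p^0$ by deleting its first $k$ coordinates, and $r^k\to0$. It follows that $p^0_{k+1}=1-r^{k+1}\to1$, which contradicts $p^0\in\ell^2$.

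## 5. Concluding remarks

Joint continuity is not needed for rationalizability to make a prediction. In compact metric games with bounded Borel payoffs, the coordinatewise conditions (U) and (S) are enough, and they keep every reduction by pure or mixed dominance nonempty. For pure dominance the maximal reduction is also unique. For mixed dominance we have proved nonemptiness under every order of elimination, and we have not addressed uniqueness.

The examples show what is lost when continuity is only separate: elimination may take more than $\omega$ steps, point beliefs may rationalize nothing, and correlated equilibria may not exist. Rationality and common belief in rationality remain possible in these games, and they hold on a dense $G_\delta$ subset of every minimal prepared family of types.

## References

Aliprantis, C. D., Border, K. C. (2006). *Infinite Dimensional Analysis*, 3rd ed. Springer.

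Apt, K. R. (2007). The many faces of rationalizability. *B.E. Journal of Theoretical Economics* 7.

Arieli, I. (2010). Rationalizability in continuous games. *Journal of Mathematical Economics* 46, 912–924.

Balder, E. J. (1988). Generalized equilibrium results for games with incomplete information. *Mathematics of Operations Research* 13, 265–276.

Bernheim, B. D. (1984). Rationalizable strategic behavior. *Econometrica* 52, 1007–1028.

Brandenburger, A., Dekel, E. (1993). Hierarchies of beliefs and common knowledge. *Journal of Economic Theory* 59, 189–198.

Carmona, G. (2009). An existence result for discontinuous games. *Journal of Economic Theory* 144, 1333–1340.

Chen, Y.-C., Long, N. V., Luo, X. (2007). Iterated strict dominance in general games. *Games and Economic Behavior* 61, 299–315.

Christensen, J. P. R. (1982). Theorems of Namioka and R. E. Johnson type for upper semicontinuous and compact valued set-valued mappings. *Proceedings of the American Mathematical Society* 86, 649–655.

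Crescenzi, M. (2026). Nested removal of strictly dominated strategies in infinite games. *Mathematical Social Sciences*; arXiv:2501.17685.

Dasgupta, P., Maskin, E. (1986). The existence of equilibrium in discontinuous economic games, I: Theory. *Review of Economic Studies* 53, 1–26.

Dufwenberg, M., Stegeman, M. (2002). Existence and uniqueness of maximal reductions under iterated strict dominance. *Econometrica* 70, 2007–2023.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences* 39, 42–47.

Kakutani, S. (1943). Topological properties of the unit sphere of a Hilbert space. *Proceedings of the Imperial Academy, Tokyo* 19, 269–271.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Khan, M. A., Pedersen, A. P., Stinchcombe, M. B. (2026). All games have equilibria. arXiv:2607.15452.

Levy, Y. J. (2020). On games without approximate equilibria. *International Journal of Game Theory* 49, 1125–1128.

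Lipman, B. L. (1994). A note on the implications of common knowledge of rationality. *Games and Economic Behavior* 6, 114–129.

Luo, X., Qian, X., Qu, C. (2020). Iterated elimination procedures. *Economic Theory* 70, 437–465.

Mertens, J.-F., Zamir, S. (1985). Formulation of Bayesian analysis for games with incomplete information. *International Journal of Game Theory* 14, 1–29.

Milgrom, P., Roberts, J. (1990). Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica* 58, 1255–1277.

Namioka, I. (1974). Separate continuity and joint continuity. *Pacific Journal of Mathematics* 51, 515–531.

Patriche, M. (2013). On the maximal reduction of games. arXiv:1303.6991.

Pearce, D. G. (1984). Rationalizable strategic behavior and the problem of perfection. *Econometrica* 52, 1029–1050.

Reny, P. J. (1999). On the existence of pure and mixed strategy Nash equilibria in discontinuous games. *Econometrica* 67, 1029–1056.

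Simon, R. S., Tomkowicz, G. (2018). A Bayesian game without ε-equilibria. *Israel Journal of Mathematics* 227, 215–231.

Voorneveld, M. (2004). Preparation. *Games and Economic Behavior* 48, 403–414.

Weinstein, J., Yildiz, M. (2017). Interim correlated rationalizability in infinite games. *Journal of Mathematical Economics* 72, 82–87.

Zoble, S. (2025). Hierarchies of beliefs and measurable uniformizations. arXiv:2512.01862.
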